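# Input Selection for Linear Descriptor Systems with Free Parameters: Nearly Tight Bounds from the Structure at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input nodes for a networked system can be chosen by matroid intersection whenever two matroid constraints describe controllability. Clark, Alomair, Bushnell, and Poovendran proposed such a description for structured descriptor systems, but the selection problem is now known to be NP-hard. In this paper, we determine how far the matroid approach extends for solvable systems with $n$ states whose nonzero entries are free parameters. Let $\nu_1\ge\dots\ge\nu_a$ be the sizes of the Jordan blocks at infinity, and let $\Lambda=\prod_i(\nu_i+1)$.

We first prove that the controllable input sets form a union of at most $\Lambda$ families, each defined by two matroids. Hence a minimum-size input set, or an optimal set for a linear performance metric, can be found in time $\Lambda\,\mathrm{poly}(n)$. We then prove that the exponent of $\Lambda$ cannot be lowered. For every $\varepsilon>0$ there is $\delta>0$ such that every list of block sizes with $\nu_1+1\le\Lambda^\delta$ is realized by a system that has at most $\Lambda^\varepsilon$ states and needs at least $\Lambda^{1-\varepsilon}$ families. Finally, under the Strong Exponential Time Hypothesis, no algorithm solves either selection problem in time $\Lambda^{1-\varepsilon}\mathrm{poly}(n)$. In particular, under this hypothesis, the base of the running time $(\nu+1)^a\,\mathrm{poly}(n)$ is optimal for every fixed index $\nu\ge1$.

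## 1. Introduction

Models of power grids, circuits, and constrained vehicle formations combine differential equations with algebraic constraints, and are therefore written as descriptor systems. Usually only a few nodes of such a network can receive external inputs. These nodes must make the network controllable, and should also give good performance.

For state-space models with free parameters, a smallest input set can be computed in polynomial time [5]. Clark, Alomair, Bushnell, and Poovendran [1] developed a matroid framework for descriptor systems. They gave two matroid constraints as a sufficient condition for controllability. They concluded that one matroid intersection yields a minimum-size input set, or an optimal set for a linear metric. That conclusion also needs the constraints to be necessary, and Terasaki and Sato [2] later proved that minimum-size selection for descriptor systems is NP-hard.

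These results leave open which feature of a descriptor system makes selection difficult, how many matroid intersections are needed, and whether another method could do better.

### 1.1. Our Contributions

In this paper, we answer these questions for solvable systems with free parameters. Although the definition of controllability involves only the finite modes, the answer depends on the modes at infinity. It is the product $\Lambda=\prod_i(\nu_i+1)$ over the Jordan blocks at infinity.

We first show that $\Lambda$ pairs of matroids describe controllability exactly. This gives exact algorithms with running time $\Lambda\,\mathrm{poly}(n)$, which is polynomial for any fixed number $a$ of algebraic equations.

We next show, without any complexity assumption, that $\Lambda^{1-\varepsilon}$ pairs can be necessary, whichever matroids are used. The bound holds for each list of block sizes with $\nu_1+1\le\Lambda^\delta$, where $\delta$ depends only on $\varepsilon$. For all other lists, $\Lambda<(n+1)^{1/\delta}$ is already polynomial.

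We then extend the lower bound to arbitrary algorithms, assuming the Strong Exponential Time Hypothesis (SETH). For linear metrics, our reduction works for every list whose largest block is at most a sufficiently small power of $\Lambda$. For minimum-size selection it also requires $\nu_1\le a$. With additive inputs and one more block of size one, the lower bounds extend to strongly connected networks.

### 1.2. Related Work

Structural controllability was introduced by Lin [3]. Selection algorithms for state-space models appear in [4, 5]. We use Murota's controllability criterion for descriptor systems [7]. The model of [1] also permits arbitrary fixed entries, and our lower bounds apply to that larger class. Our running time does not extend to it unless P = NP, since selection is NP-hard for fully known state-space models [6], where $\Lambda=1$.

The closest lower bound is the reduction from set cover in [2], which produces systems of index one. Together with the hitting set bound of Cygan et al. [8], it already rules out time $(2-\varepsilon)^a\mathrm{poly}(n)$ under SETH. Our bounds show that each further unit of index raises the optimal base by one. Encoding groups of variables by vectors of equal weight is a standard technique [8, 9]. The additional ingredient here is a system in which a block of size $\nu$ offers $\nu+1$ competing choices.

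Our counting argument draws on the connection between Jordan forms and partial orders surveyed in [14]. The unconditional bound uses Seymour's theorem on feedback vertex sets [13]. Submodular maximization over the common bases of one pair of matroids is studied in [15, 16].

### 1.3. Organization

Section 2 gives the model and background. Section 3 develops the matroid description and the algorithms. Section 4 proves the lower bounds. Section 5 treats strongly connected networks, Section 6 discusses special cases, and Section 7 concludes.

## 2. Model and Preliminaries

In this section, we define the system and its structure at infinity, and collect the known results that we use. Logarithms are in base two.

### 2.1. System Model

Let $V=\{1,\dots,n\}$. For an input set $S\subseteq V$, consider
$$F\dot x=Ax+I_Su, \tag{2.1}$$
where $I_S$ consists of the columns of the identity indexed by $S$. Write $P=zF-A$. We always assume that the system is *solvable*, meaning that $\det P\not\equiv0$.

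The system is *free* if the nonzero entries of $F$ and $A$ are independent parameters. Since equations can be rescaled, we also allow one entry in each equation to be fixed at $1$.

**Definition 2.1.** The set $S$ is *controllable* if, for almost all parameter values, $\operatorname{rank}[\,zF-A\mid I_S\,]=n$ for every $z\in\mathbb C$. The family of controllable sets is denoted $\mathcal C$.

The analysis of [1] is carried out for the additive inputs of (2.1). That paper also considers replacing equation $i$ by $x_i=u_i$ for each $i\in S$. Both models give the same rank condition. If every state occurs in its own equation, the replacement also preserves solvability of a free system. The systems of Section 4 have this property, so the bounds there hold in both models.

### 2.2. Structure at Infinity

Let $\mathbb F$ be the field of rational functions in the parameters, and let $\mathcal O=\mathbb F[[\mu]]$. The Smith form gives
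$$\mathcal O^n/(F-\mu A)\mathcal O^n\;\cong\;\bigoplus_{i=1}^a\mathcal O/(\mu^{\nu_i}),\qquad \nu_1\ge\dots\ge\nu_a\ge1. \tag{2.2}$$
The list $(\nu_1,\dots,\nu_a)$ is the *structure at infinity*. It gives the generic sizes of the nilpotent blocks in the Weierstrass form. The number $a=n-\operatorname{rank}F$ counts the algebraic equations, and $\nu_1$ is the *index*. We set
$$\Lambda=\prod_{i=1}^a(\nu_i+1).$$

### 2.3. Matroids and Directed Cycles

**Definition 2.2.** A *two-matroid family* on $V$ consists of all sets $S$ such that $V\setminus S$ is independent in each of two given matroids.

This is the form of the constraints in [1]. We use the following facts.

- **(M1)** A minimum-size member of a two-matroid family can be found in polynomial time. So can a maximum-weight member of a given size [11, Ch. 41].
- **(M2)** The members of size $k$, if there are any, are the common bases of two matroids [1, §3.3]. To see this, truncate both matroids to rank $n-k$ and take duals.
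- **(M3)** If two matroids have a common base, then their maximum-weight common bases are again the common bases of two matroids. This follows from Frank's weight-splitting theorem [12], because the maximum-weight bases of one matroid form a matroid.
- **(M4)** Let $B$ be a base of a matroid and let $|B'|=|B|$. Consider bijections $\psi:B\setminus B'\to B'\setminus B$ such that $B-y+\psi(y)$ is a base for every $y$. If $B'$ is a base, such a bijection exists. If exactly one exists, then $B'$ is a base [11, Cor. 39.12a, Thm. 39.13].

**Theorem 2.3 (Seymour [13]).** For every $c\ge1$ there is an integer $t(c)$ with the following property. Suppose that a digraph has nonnegative vertex weights of total at most $c$, and every directed cycle has weight at least $1$. Then some set of at most $t(c)$ vertices meets every directed cycle.

SETH [10] asserts that for every $\gamma>0$ there is $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $2^{(1-\gamma)N}\mathrm{poly}(N)$.

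### 2.4. Graph Conditions for Controllability

By solvability, the columns of $P$ can be permuted so that its diagonal has no zero entry. This changes neither $\mathcal C$ nor (2.2). After doing so, let $G$ be the digraph on $V$ with an arc $j\to i$ whenever $i\ne j$ and $P_{ij}\ne0$.

A *component* is a strongly connected component of $G$. A component $C$ is *dynamic* if $F[C,C]\ne0$. Every vertex counts as reachable from itself.

**Lemma 2.4 ([7]; see also [2, Prop. 2]).** In a free system, $S$ is controllable if and only if

- **(C1)** the rows of $A$ outside $S$ are linearly independent over $\mathbb F$, and
- **(C2)** every dynamic component is reachable from $S$ in $G$.

For completeness, the appendix contains a proof.

## 3. Problem Formulation – Input Selection by Matroid Intersection

In this section, we describe $\mathcal C$ by two-matroid families and bound their number. We then solve the following two problems from [1]:
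$$\text{minimize } |S|\quad\text{s.t. } S\in\mathcal C, \tag{P1}$$
$$\text{maximize } f(S)=\sum_{i\in S}f_i\quad\text{s.t. } S\in\mathcal C,\ |S|\le k. \tag{P2}$$
Here $k\le n$, and the weights $f_i$ are nonnegative integers of polynomial bit length.

### 3.1. Mapping Controllability to Pairs of Matroids

Call $U\subseteq V$ *idle* if no arc enters $U$ from outside and $U$ contains no dynamic component. For an idle set $U$, let $\mathcal C_U$ consist of the sets that satisfy (C1) and meet every source component of $G-U$.

**Lemma 3.1.** In a free system, each $\mathcal C_U$ is a two-matroid family, and $\mathcal C$ is the union of these families.

*Proof.* The first matroid is the row matroid of $A$, which is a transversal matroid. The second is the partition matroid whose independent sets omit at least one vertex from each source component of $G-U$.

If $S\in\mathcal C_U$, then every vertex outside $U$ is reachable from $S$, so (C2) holds.

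Conversely, let $S\in\mathcal C$, and let $U$ be the set of vertices not reachable from $S$. This set is idle by (C2). Each source component of $G-U$ is reached by a path from $S$. The path avoids $U$, and therefore starts inside that component. Hence $S\in\mathcal C_U$. ∎

### 3.2. Counting the Pairs

For a finite-dimensional space $M$ with a nilpotent map $T$, let $\Lambda(M)=\prod_j(r_j+1)$, where the $r_j$ are the Jordan block sizes. The number of blocks of size at least $r$ is $\dim(T^{r-1}M/T^rM)$. This number cannot increase on passing to a quotient by an invariant subspace, and so neither can $\Lambda(M)$.

**Lemma 3.2.** Let $M$ have a basis $e_1,\dots,e_d$ with $Te_j\in\operatorname{span}(e_1,\dots,e_{j-1})$ for all $j$. At most $\Lambda(M)$ subsets of this basis span invariant subspaces.

*Proof.* We use induction on $d$. The case $d=0$ is immediate.

Let $H=\operatorname{span}(e_1,\dots,e_{d-1})$, and let $Z$ be the smallest invariant coordinate subspace containing $e_d$. Every invariant coordinate subspace lies in $H$ or contains $Z$. By induction, their number is at most $\Lambda(H)+\Lambda(M/Z)$.

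Choose generators $b_j$ of Jordan chains of lengths $r_j$. Since $TM\subseteq H$, some generator lies outside $H$. Among those, let $b_i$ have the shortest chain. Subtract a multiple of $b_i$ from every other generator outside $H$ to bring it into $H$. Each new $b_j$ is still annihilated by $T^{r_j}$, and the new generators still generate $M$. By counting dimensions, they give a Jordan decomposition with the same lengths.

Let $M'$ be the sum of the chains other than that of $b_i$. Then $H$ is the direct sum of $M'$ and the chain of $Tb_i$, so
$$\Lambda(H)=r_i\,\Lambda(M').$$
Since $e_d\notin H$, its coefficient on $b_i$ is nonzero, and it generates $M/M'$. Thus $Z+M'=M$, and $M/Z$ is a quotient of $M'$. It follows that
$$\Lambda(H)+\Lambda(M/Z)\le(r_i+1)\Lambda(M')=\Lambda(M).\qquad∎$$

**Lemma 3.3.** A free system has at most $\Lambda$ idle sets.

*Proof.* The union $U_0$ of all idle sets is idle. Let $F_0$ and $A_0$ be the principal submatrices on $U_0$. Both are block triangular with respect to the components. The diagonal blocks of $F_0$ vanish. Those of $A_0$ therefore have no zero diagonal entry, and are invertible over $\mathbb F$.

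Put $T=F_0A_0^{-1}$. If $T_{ij}\ne0$, then $i$ is reachable from $j$ and lies in a different component. Hence Lemma 3.2 applies to $M=\mathbb F^{U_0}$, with the coordinates suitably ordered. For each idle $U$, the coordinates in $U_0\setminus U$ span an invariant subspace. There are thus at most $\Lambda(M)$ idle sets.

The rows of $F-\mu A$ in $U_0$ vanish outside the columns in $U_0$. Projection onto these coordinates therefore maps the module (2.2) onto
$$\mathcal O^{U_0}/(F_0-\mu A_0)\mathcal O^{U_0}=\mathcal O^{U_0}/(T-\mu I)\mathcal O^{U_0}.$$
This quotient is $M$, with $\mu$ acting as $T$. Hence $\Lambda(M)\le\Lambda$. ∎

### 3.3. Minimum-Size Selection and Joint Selection

Combining the lemmas gives the following theorem.

**Theorem 3.4.** For a solvable free system, $\mathcal C$ is a union of at most $\Lambda$ two-matroid families. Problems (P1) and (P2) can be solved deterministically in time $\Lambda\,\mathrm{poly}(n)$.

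*Proof.* The first statement follows from Lemmas 3.1 and 3.3.

The set $U_0$ consists of the vertices not reachable from a dynamic component. The idle sets are its subsets that are closed under predecessors. To list them, take a source component among the undecided vertices of $U_0$. Either include it, or exclude it together with its descendants, and recurse. Both branches produce an idle set, so the work per set is polynomial.

Apply (M1) to each $\mathcal C_U$ and keep the best solution. For (P2), it suffices to consider sets of size $k$. ∎

The same enumeration applies to a nonnegative monotone submodular metric. By (M2), each family gives a maximization over common bases, which has a polynomial-time $O(\log(k+1))$-approximation [15], [16, Cor. 12]. That ratio is therefore attainable over $\mathcal C$ in time $\Lambda\,\mathrm{poly}(n)$.

## 4. Lower Bounds for Input Selection

In this section, we construct systems with a prescribed structure at infinity whose optimal input sets encode almost $\log\Lambda$ bits. We use them to bound first the number of matroid pairs, and then the running time of any algorithm.

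### 4.1. Construction of the Systems

Fix a structure $(\nu_1,\dots,\nu_a)$ with $a\ge1$. The construction takes two further ingredients:

- pairwise disjoint *classes* $c$ of pairs $(i,p)$ with $1\le p\le\nu_i$, each with an integer *quota* $0\le k_c\le|c|$;
- a list of *excluded vectors* $\tau=(\tau_i)_{i\in J}$, where $J\subseteq\{1,\dots,a\}$ depends on $\tau$, and the $\tau_i$ are integers with $0\le\tau_i\le\nu_i$.

The system has *chain states* $y_{i,p}$, a set of $k_c$ *integrators* $w$ for each class $c$, and one state $v_\tau$ for each excluded vector. Each $*$ below is a separate free parameter:
$$\dot y_{i,p+1}=*\,y_{i,p}\qquad(1\le p\le\nu_i), \tag{4.1}$$
$$\dot w=\sum_{(i,p)\in c}*\,y_{i,p}, \tag{4.2}$$
$$\dot v_\tau=*\,v_\tau+\sum_{i\in J:\ \tau_i<\nu_i}*\,y_{i,\tau_i+1}. \tag{4.3}$$
The left side of (4.1) is $0$ when $p=\nu_i$. We regard these as the equations of $y_{i,p}$, $w$, and $v_\tau$, respectively.

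The *level* $L_i(S)$ is the largest $p$ with $y_{i,p}\in S$, or $0$ if there is none. An excluded vector $\tau$ *dominates* a vector $\sigma$ if $\sigma_i\le\tau_i$ for all $i\in J$.

An input at a higher level reaches more states, but it need not be a better input. Consider $0=y_2$, $\dot y_2=y_1$, $\dot w=y_1$. An input in the first equation reaches all three states, yet $w-y_2$ stays constant. An input in the second equation leaves $y_2$ at zero and makes the system controllable. The next lemma turns this conflict into a constraint.

**Lemma 4.1.** The system (4.1)–(4.3) is free and solvable, and has the prescribed structure at infinity. Let $k=\sum_ck_c$. A set $S$ with $|S|\le k$ is controllable if and only if

1. for each class $c$, it contains exactly $k_c$ of the chain states and integrators of $c$, and it contains nothing else; and
2. no excluded vector dominates $L(S)$.

*Proof.* The diagonal of $P$ has no zero entry. The arcs of $G$ go from $y_{i,p+1}$ to $y_{i,p}$, and from chain states to the states $w$ and $v_\tau$. Thus $G$ is acyclic and the system is solvable. The dynamic components are the singletons $w$ and $v_\tau$.

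In $F-\mu A$, the column of each $w$ or $v_\tau$ has a single nonzero entry, which is a unit of $\mathcal O$. Column operations clear the rest of its row. What remains is one bidiagonal block for each chain, with cokernel $\mathcal O/(\mu^{\nu_i})$. This proves the claim about the structure.

For (C1), the rows $v_\tau$ can be ignored, since each has a column of $A$ to itself. The same then holds for chain states in no class. The remaining rows split by class. Class $c$ has $|c|+k_c$ rows on $|c|$ columns. They form a diagonal matrix stacked on a full generic matrix, so any $|c|$ of them are independent. Thus (C1) asks for at least $k_c$ inputs among these rows. When $|S|\le k$, this is condition 1.

Assume condition 1. If an integrator of $c$ is not in $S$, then a chain state of $c$ is in $S$, and the integrator is reachable. The state $v_\tau$ is not in $S$. It is reachable exactly when $L_i(S)>\tau_i$ for some $i\in J$. Hence (C2) is condition 2. ∎

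### 4.2. Encoding by Levels

Choose caps $1\le\ell_i\le\nu_i$, and partition the chains into groups $I_1,\dots,I_h$. For each group, let
$$\Omega_g=\prod_{i\in I_g}\{0,\dots,\ell_i\}.$$
Choose a nonempty *code* $K_g\subseteq\Omega_g$ whose members all have the same coordinate sum $s_g$. A *word* is a concatenation of one codeword from each group.

We exclude every vector of $\Omega_g\setminus K_g$ with sum at most $s_g$. We may also exclude *patterns*, which are concatenations of codewords from some of the groups. A word is *admissible* if it contains no excluded pattern.

On its own coordinates, an excluded vector has sum no larger than that of any word. It can therefore dominate a word only by agreeing with it on those coordinates. Consequently,
$$\text{a word is admissible}\iff\text{no excluded vector dominates it.} \tag{4.4}$$

We use two choices of classes.

**Type I.** Take $\ell_i=\nu_i$. Each chain is a class with quota $1$, so $k=a$. Give $y_{i,p}$ weight $\nu_i-p$, give the integrator of chain $i$ weight $\nu_i$, and give all other states weight $0$. Put $\theta=\sum_i\nu_i-\sum_gs_g$.

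**Type II.** Require all members of $K_g$ to have the same number $k_{g,p}$ of coordinates equal to $p$, for every $p\ge1$. The classes are the nonempty sets $\{(i,p):i\in I_g,\ \ell_i\ge p\}$, with quotas $k_{g,p}$.

**Lemma 4.2.** In a type I system, every controllable set of size at most $a$ has weight at most $\theta$. The map $L$ is a bijection from those of weight $\theta$ to the admissible words. In a type II system, a controllable set of size at most $k$ exists if and only if an admissible word exists.

*Proof.* In type I, a set satisfying condition 1 of Lemma 4.1 is the same as a choice of one level per chain. Level $0$ corresponds to the integrator. The weight of the set is $\sum_i(\nu_i-L_i(S))$. If $S$ is controllable, its levels on $I_g$ either form a codeword or have sum greater than $s_g$. Its weight is thus at most $\theta$, with equality exactly when $L(S)$ is a word. The bijection follows from (4.4).

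In type II, condition 1 implies that the levels on $I_g$ lie in $\Omega_g$ and have sum at most $\sum_pp\,k_{g,p}=s_g$. If $S$ is controllable, they must form a codeword, and $L(S)$ is admissible by (4.4). Conversely, for an admissible word $\sigma$, the set $\{y_{i,\sigma_i}:\sigma_i\ge1\}$ satisfies both conditions of Lemma 4.1. ∎

We now fix the sizes. Call a structure *$\delta$-spread* if $\nu_1+1\le\Lambda^\delta$. Write
$$\lambda=\log\Lambda,\qquad m=\sum_i(\nu_i+1).$$
Below, $o(1)$ refers to $\delta\to0$, uniformly over $\delta$-spread structures, with the other constants fixed. Such a structure has $\lambda\ge a\ge1/\delta$ and $m\le\lambda\Lambda^\delta=\Lambda^{o(1)}$.

Our caps will satisfy $\prod_i(\ell_i+1)=\Lambda^{1-o(1)}$. We form the groups by adding each chain in turn to a group with the smallest current $|\Omega_g|$. The final sizes differ by a factor of at most $\Lambda^\delta$, so
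$$|\Omega_g|=\Lambda^{1/h+o(1)}. \tag{4.5}$$

### 4.3. The Number of Matroid Pairs

The following lemma shows that two matroids have few common bases if those bases are all far apart.

**Lemma 4.3.** Let $0<\beta\le1$. Let $\mathcal B$ be the set of common bases of two matroids on $m$ elements with nonnegative weights $\omega$. Suppose that $\omega(B\setminus B')\ge\beta\,\omega(B)>0$ for all distinct $B,B'\in\mathcal B$. Then $|\mathcal B|\le(2m+1)^{t(1/\beta)}$.

*Proof.* Assume $|\mathcal B|\ge2$ and fix $B\in\mathcal B$. For $y\in B$ and $x\notin B$, draw an arc $y\to x$ if $B-y+x$ is a base of the first matroid. Draw $x\to y$ if it is a base of the second.

A directed cycle whose vertex set $C$ is inclusion-minimal has no chord. By the uniqueness part of (M4), $B\triangle C$ is then a common base, and so $\omega(C\cap B)\ge\beta\,\omega(B)$. The same inequality follows for every directed cycle.

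Give each $y\in B$ weight $\omega(y)/(\beta\,\omega(B))$, and give the other elements weight $0$. By Theorem 2.3, a set $X$ of at most $t(1/\beta)$ elements meets all directed cycles.

For any other $B'\in\mathcal B$, the two bijections from (M4) produce a directed cycle inside $B\triangle B'$. Hence $B'\cap X\ne B\cap X$. The pair $(X,B\cap X)$ therefore determines $B$, and there are at most $(2m+1)^{t(1/\beta)}$ such pairs. ∎

**Theorem 4.4.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Every $\delta$-spread structure is realized by a solvable free system with $n\le\Lambda^\varepsilon$ states for which $\mathcal C$ is not a union of fewer than $\Lambda^{1-\varepsilon}$ two-matroid families.

*Proof.* Let $h=\lceil2/\varepsilon\rceil$, and choose $\beta\in(0,1)$ with $h\beta\log(2e/\beta)\le\varepsilon/2$. Define the distance between two level vectors as the sum of $\log(\nu_i+1)$ over the coordinates where they differ.

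We first count the vectors at distance less than $\beta\lambda$ from a given one. They differ from it in at most $\beta\lambda$ coordinates. The number of possible coordinate sets is at most
$$\sum_{j\le\beta\lambda}\binom aj\le\beta^{-\beta\lambda}(1+\beta)^a\le(e/\beta)^{\beta\lambda}.$$
Each set allows at most $2^{\beta\lambda}$ choices of values. The count is thus at most $(2e/\beta)^{\beta\lambda}\le\Lambda^{\varepsilon/(2h)}$.

Take $\ell_i=\nu_i$. Some coordinate sum is shared by at least $|\Omega_g|/m$ vectors of $\Omega_g$. From these, greedily choose a code $K_g$ with pairwise distances at least $\beta\lambda$. Build the type I system with no excluded patterns. By (4.5), it has at most $\Lambda^{1/h+o(1)}\le\Lambda^\varepsilon$ states.

By Lemma 4.2, the optimal solutions of (P2) with $k=a$ correspond to the words. Their number is
$$\prod_g|K_g|\ge\Lambda^{1-\varepsilon/2}/m^h=\Lambda^{1-\varepsilon/2-o(1)}.$$

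Let $\mathcal F\subseteq\mathcal C$ be a two-matroid family that contains an optimal solution. By (M2) and (M3), the optimal solutions in $\mathcal F$ are the common bases of two matroids. They use only the $m$ chain states and integrators, so we may restrict the matroids to these elements.

Let $\omega$ equal $\log(\nu_i+1)$ on the states and the integrator of chain $i$. Then $\omega(B)=\lambda$ for each optimal solution $B$. For distinct optimal solutions, $\omega(B\setminus B')$ is the distance between their words, which is at least $\beta\lambda$. By Lemma 4.3, $\mathcal F$ contains at most $(2m+1)^{t(1/\beta)}=\Lambda^{o(1)}$ optimal solutions.

Covering all of them requires $\Lambda^{1-\varepsilon/2-o(1)}$ families, which is at least $\Lambda^{1-\varepsilon}$ for small $\delta$. ∎

### 4.4. The Running Time of Arbitrary Algorithms

We next use excluded patterns to express the clauses of a formula. Clauses are assumed to be distinct and nonempty.

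**Theorem 4.5.** For every $\varepsilon\in(0,1)$ and $q\ge3$ there is $\delta>0$ with the following property. Let a $\delta$-spread structure and a $q$-CNF formula on $N\le(1-\varepsilon)\log\Lambda$ variables be given.

1. One can construct an instance of (P2) and a number $\theta$ such that a feasible set of weight at least $\theta$ exists if and only if the formula is satisfiable.
2. If $\nu_1\le a$, one can construct an instance of (P1) and a number $k$ such that the optimum is at most $k$ if and only if the formula is satisfiable.

In both cases, the system is solvable and free, has the given structure, and has at most $\Lambda^\varepsilon$ states. The construction time is polynomial in $\Lambda^\varepsilon$, with degree independent of $q$ and $\varepsilon$.

*Proof.* Let $h=\lceil2q/\varepsilon\rceil$. For part 1, use type I, with $K_g$ a largest subset of $\Omega_g$ of constant sum. Then $|K_g|\ge|\Omega_g|/m$.

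For part 2, let $\ell=\lfloor a/\log^2a\rfloor$ and $\ell_i=\min(\nu_i,\ell)$. Since every $\nu_i\le a$,
$$\sum_i\log(\ell_i+1)\ge\frac{\log(\ell+1)}{\log(a+1)}\,\lambda=(1-o(1))\lambda.$$
Sort the vectors of $\Omega_g$ by how often each of $1,\dots,\ell$ occurs. There are at most $(a+1)^\ell=\Lambda^{o(1)}$ possibilities. Let $K_g$ be a largest resulting set, and use type II.

In both cases, for small $\delta$,
$$\sum_g\lfloor\log|K_g|\rfloor=(1-o(1))\lambda\ge N.$$
Distribute the variables so that group $g$ receives at most $\lfloor\log|K_g|\rfloor$ of them. Fix a surjection from $K_g$ onto their truth assignments.

Each clause involves at most $q$ groups. Exclude every pattern on those groups that falsifies the clause. An admissible word then exists exactly when the formula is satisfiable, and Lemma 4.2 gives both equivalences.

There are at most $(2N+1)^q=\Lambda^{o(1)}$ clauses. By (4.5), the system has at most $\Lambda^{q/h+o(1)}\le\Lambda^\varepsilon$ states. It is constructed by enumerating the sets $\Omega_g$ and the patterns for each clause. ∎

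**Corollary 4.6.** Assume SETH, and let $\gamma\in(0,1)$. No algorithm with running time $\Lambda^{1-\gamma}\mathrm{poly}(n)$ solves

1. (P1) on free systems whose blocks all have size $\nu$, for any fixed $\nu\ge1$;
2. (P1) on free systems with $a$ blocks of size $a$; or
3. (P2) on free systems, even if the running time is multiplied by an arbitrary function of $a$.

*Proof.* Suppose that the polynomial is $O(n^c)$, where $c$ is at least the degree of the construction time. Choose $\varepsilon$, independently of $q$, so that
$$\frac{1-\gamma+c\varepsilon}{1-\varepsilon}\le1-\gamma/2.$$
Fix $q$, and take $\delta$ from Theorem 4.5. A structure with $a\ge1/\delta$ equal blocks is $\delta$-spread.

Consider a formula with a large number $N$ of variables. In cases 1 and 2, take the least $a$ for which $(1-\varepsilon)\lambda\ge N$. In case 3, fix $a=\lceil1/\delta\rceil$ and take the least common block size with this property.

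In each case, $\lambda=N/(1-\varepsilon)+O(\log N)$. Theorem 4.5 then decides the formula in time
$$O(\Lambda^{1-\gamma+c\varepsilon})\le2^{(1-\gamma/2)N}\mathrm{poly}(N).$$
Since $q$ was arbitrary, this contradicts SETH. ∎

Cases 1 and 2 concern feasibility alone. Under SETH, they therefore also rule out this running time for any approximation algorithm that must return a controllable set within the budget, whatever the metric.

## 5. Input Selection in Strongly Connected Networks

In [1, §4], strong connectivity is used to reduce the two constraints to one. If every state of a free system occurs in its own equation, Lemma 2.4 confirms this, because (C2) then holds for every nonempty $S$. Without that assumption, the lower bounds persist for the additive model (2.1). In this section, the network graph has an arc $j\to i$ when $P_{ij}\ne0$, with no permutation of columns.

**Lemma 5.1.** Each system constructed in Theorems 4.4 and 4.5 can be made strongly connected, with $F$ a diagonal $0/1$ matrix, by adding one state and one equation and renumbering the equations. The structure at infinity gains one block of size one. A set of equations is controllable if and only if its original equations form a controllable set of the original system.

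*Proof.* Add a state $y_{0,1}$, and an algebraic equation in which every state has a free coefficient. The new column of $P$ has one nonzero entry, which does not depend on $z$. The new equation therefore does not affect the rank condition. In $F-\mu A$, this column clears the rest of the new row and leaves a summand $\mathcal O/(\mu)$.

For $p<\nu_i$, assign equation (4.1) to $y_{i,p+1}$. Assign the algebraic equation of chain $i$ to $y_{i-1,1}$, and assign the new equation to $y_{a,1}$. Now $F$ is diagonal. The graph has the arcs $y_{i,p}\to y_{i,p+1}$ and $y_{i,\nu_i}\to y_{i-1,1}$, and an arc from every state to $y_{a,1}$.

It remains to check that each $w$ and $v_\tau$ has an arc from a chain state. This is clear for the integrators. In both theorems, for small $\delta$, more than one vector of $\Omega_g$ has sum $s_g$. Thus $s_g<\sum_{i\in I_g}\nu_i$, and the sum in (4.3) is never empty. ∎

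The added block only doubles $\Lambda$. Give the new equation weight $0$. It then belongs to no controllable set within the budgets used above. The proofs of Theorem 4.4 and Corollary 4.6 therefore apply to these networks, with the extra block added to each structure.

## 6. Special Cases of Our Bounds

In this section, we evaluate the bounds for three classes of free systems.

### 6.1. Systems without Algebraic Equations

If $F$ is nonsingular, then $\Lambda=1$, and one matroid intersection solves (P1) and (P2). This includes the state-space case of [5]. For this class, the polynomial-time solvability asserted in [1] holds.

### 6.2. Systems of Bounded Index

For index at most $\nu$, the running time is $(\nu+1)^a\,\mathrm{poly}(n)$. Indices one, two, and three thus give the factors $2^a$, $3^a$, and $4^a$. Under SETH, none of these bases can be lowered. When the index may grow to $a$, Corollary 4.6 rules out time $a^{(1-\gamma)a}\mathrm{poly}(n)$ for (P1).

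### 6.3. Systems with Few Algebraic Equations

Since $\sum_i\nu_i\le n$, we have $\Lambda\le(1+n/a)^a$. Both problems are therefore polynomial for every fixed $a$, regardless of the index. For (P2), under SETH, the degree of the polynomial must grow with $a$.

## 7. Conclusions

In this paper, we studied input selection for solvable descriptor systems with free parameters. We proved that $\prod_i(\nu_i+1)$ matroid intersections always suffice. We also proved that nearly this many pairs of matroids can be necessary, for every structure at infinity whose largest block is at most a small power of that product. Under SETH, no algorithm lowers the exponent of the product in the running time.

One case remains open. For minimum-size selection, our reduction requires the index to be at most $a$. We do not know whether that problem can be solved in time $\varphi(a)\,\mathrm{poly}(n)$, for some function $\varphi$, when the index is unrestricted.

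## Appendix

*Proof of Lemma 2.4.* After rescaling the equations, we may assume that every nonzero entry is a parameter. The set $S$ is controllable exactly when the maximal minors of $[P\mid I_S]$ are coprime in $\mathbb F[z]$. By Gauss's lemma, this means that they have no common irreducible factor involving $z$, as polynomials in $z$ and the parameters.

We have $\det P=\prod_C\det P[C,C]$, taken over the components. Every nonzero entry of $P[C,C]$ lies on a perfect matching, because $C$ is strongly connected and the diagonal has no zero entry. Distinct terms of the determinant do not cancel. Hence $\det P[C,C]$ involves $z$ exactly when $C$ is dynamic.

Suppose that $S$ is controllable. The rank condition at $z=0$ is (C1). Let $U$ be the set of vertices not reachable from $S$. The rows of $[P\mid I_S]$ in $U$ vanish outside the columns of $P$ in $U$. Thus $\det P[U,U]$ divides every maximal minor, and $U$ contains no dynamic component. This is (C2).

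Conversely, assume (C1) and (C2), and suppose that $\pi$ is a common irreducible factor involving $z$. Then $\pi$ divides $\det P[C,C]$ for some dynamic component $C$. As a polynomial in the parameters, this determinant has only coefficients of the form $\pm z^d$. If $\pi$ contained no parameter, it would be a constant multiple of $z$, contrary to (C1). So $\pi$ contains a parameter from some column $j\in C$.

By (C2), there is a path to $j$ from some $s\in S$. Replace column $j$ of $P$ by the unit vector $e_s$. The resulting minor is nonzero, since the path and the remaining diagonal entries give a perfect matching. This minor contains no parameter of column $j$, so $\pi$ does not divide it. This is a contradiction. ∎
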